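# Average case analysis of multichannel p-thresholding on random supports

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This paper studies $p$-thresholding for multichannel signals with Gaussian coefficients on a uniformly random common support of size $S$. For every dictionary of $K$ atoms in $\mathbb R^d$ with coherence $\mu$, we show that rescaled sensing atoms and enough channels give recovery up to $S$ of order $R^4\mu^{-4}/\log K$, where $R$ is the dynamic range. Earlier coherence guarantees, which cover every support, stop at order $\mu^{-2}$. The exponent 4 cannot be increased. For $1\le p\le2$ and sufficiently incoherent tight frames, with non-vanishing interference and mild conditions on the amplitudes, we find the asymptotically exact number of channels.

For equal amplitudes we also prove a lower bound that covers all dictionaries and all algorithms. In particular, take equal amplitudes, no noise, and a tight frame with $\mu=O(d^{-1/2})$ and polynomially many atoms. If $d\ll S\ll d^2/\log K$ and $K-S\to\infty$, then 2-thresholding succeeds with $(4+o(1))(S/d)^2(\sqrt{\log S}+\sqrt{\log(K-S)})^2$ channels, and no algorithm on any $d\times K$ dictionary improves the constant 4.

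## 1. THE PROBLEM AND THE ALGORITHM WE STUDY

Consider $N$ sensors, each recording a signal $y_n\in\mathbb R^d$ built from the same $S$ atoms of a dictionary $\mathbf\Phi=(\varphi_1,\dots,\varphi_K)$, where $2\le S\le K-2$. The atoms are real unit vectors. We write $G_{kj}=\langle\varphi_k,\varphi_j\rangle$ and $\mu=\max_{k\ne j}|G_{kj}|$.

The active atoms have distinct positions $j_1,\dots,j_S$, which form the support $\Lambda$, and deterministic amplitudes $\alpha_1,\dots,\alpha_S$. We choose units so that $\min_m\alpha_m=1$, and set
$$R:=1/\max_m\alpha_m,\qquad P:=\sum_m\alpha_m^2,\qquad D:=\mathbf{diag}(\alpha_m).$$
With the signals as the columns of $Y$ and $\mathbf\Phi_\Lambda=(\varphi_{j_1},\dots,\varphi_{j_S})$, the model is
$$Y=\mathbf\Phi_\Lambda DU+\tau W+E.\tag{1}$$
The entries of $U$ and $W$ are independent standard Gaussians, $\tau\ge0$, and $E$ is an arbitrary perturbation. We call the support *random* if $(j_1,\dots,j_S)$ is uniform among all sequences of distinct indices and independent of $(U,W)$.

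Given a sensing dictionary $\mathbf\Psi=(\psi_k)$ and $1\le p<\infty$, $p$-thresholding keeps the $S$ indices with the largest scores $\|\psi_k^\star Y\|_p$. It succeeds if every score on $\Lambda$ exceeds every score on the complement $\overline\Lambda$.

Schnass, Vandergheynst, Gribonval, Mailhé and Rauhut [1, Theorem 3.1] bounded the failure probability of this algorithm under a condition on the 2-cumulative coherence; the proof is in [2]. In terms of $\mu$ alone, their noiseless guarantee covers $S<R^2\mu^{-2}$. Eldar and Rauhut [3] tightened the bound and also treated convex relaxation, still with $S$ at most of order $d$. Random supports were used for single channel thresholding in [4, 5].

Supports larger than $d$ have been studied mainly through the sample covariance [6, 7, 8]. Pal and Vaidyanathan [6] showed that order $d^2$ atoms can be identifiable, but their coherence guarantee remains of order $\mu^{-2}$. For random dictionaries, Fengler, Haghighatshoar, Jung and Caire [8] reach $S$ of order $d^2/\log^2(eK/S)$. They use either non-negative least squares with $N\gg S$, or a combinatorial search with, for $S\ge d$, order $(S/d)^2\log^2(eK/S)\log K$ channels.

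The work closest to ours is that of Ramesh, Murthy and Tyagi [9]. They draw a new random matrix for each channel and show that thresholding works with order $(S/d)^2\log K$ channels. Their proof uses the fact that a bias shared by all scores does not affect their order, and so does ours. We work with one deterministic dictionary for all channels, and we determine exact constants.

## 2. FIXED SUPPORT BEHAVIOUR OF P-THRESHOLDING

We first recall the argument of [1, 2] in the form we need. For a standard Gaussian vector $g\in\mathbb R^N$ let
$$C_p(N):=\mathbb E\|g\|_p,\qquad A_p(N):=N^{\min(1,2/p)}/\pi .$$
We measure the perturbation by a number $\nu\ge0$ such that, almost surely,
$$\|\mathbf\Psi_\Lambda^\star E\|_{p,\infty}+\|\mathbf\Psi_{\overline\Lambda}^\star E\|_{p,\infty}\le\nu\,C_p(N),\tag{2}$$
where $\|\cdot\|_{p,\infty}$ is the largest $p$-norm of a row. Finally let
$$\sigma(\psi)^2:=\|D\mathbf\Phi_\Lambda^\star\psi\|_2^2+\tau^2\|\psi\|_2^2 .$$

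**Lemma 2.1.** *Fix the positions. Suppose that $\sigma(\psi_i)\ge a$ on $\Lambda$, that $\sigma(\psi_l)\le b$ on $\overline\Lambda$, and that (2) holds with $\nu<a-b$. Then $p$-thresholding fails with probability at most $K\exp(-A_p(N)\gamma^2)$, where $\gamma=(a-b-\nu)/(a+b)$.*

*Proof.* We have $\psi_k^\star(Y-E)=\sigma(\psi_k)g_k^\star$ with $g_k$ standard Gaussian. The $p$-norm has Euclidean Lipschitz constant $\max(1,N^{1/p-1/2})$, and
$$C_p(N)\ge N^{1/p-1}\mathbb E\|g\|_1=N^{1/p}\sqrt{2/\pi}.$$
By Gaussian concentration [10], each of the $K$ events
$$\|g_i\|_p\le(1-\gamma)C_p(N)\quad(i\in\Lambda),\qquad \|g_l\|_p\ge(1+\gamma)C_p(N)\quad(l\notin\Lambda)$$
has probability at most $\exp(-A_p(N)\gamma^2)$. If none occurs, the good and bad scores of $Y-E$ differ by more than $((1-\gamma)a-(1+\gamma)b)C_p(N)=\nu C_p(N)$. By (2), adding $E$ cannot close this gap. ∎

Let $\tau=0$, $E=0$ and $\mu_2(\Lambda):=\max_{l\notin\Lambda}\|\mathbf\Phi_\Lambda^\star\psi_l\|_2$. The choice $a=\min_{i\in\Lambda}\|\mathbf\Phi_\Lambda^\star\psi_i\|_2$ and $b=\mu_2(\Lambda)/R$ gives the condition of [1],
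$$\mu_2(\Lambda)<R\,\min_{i\in\Lambda}\|\mathbf\Phi_\Lambda^\star\psi_i\|_2 .\tag{3}$$

No guarantee based on $\mu$ alone can cover every support of size $\mu^{-2}$. Indeed, the union of the Dirac and Hadamard bases has $\mu^{-2}=d$, and with equal amplitudes the two bases produce the same law of $Y$. To go further we must leave out some supports.

## 3. AVERAGE CASE ANALYSIS OVER THE SUPPORT

Our main result involves the mean interference at each atom and an average cumulative coherence of order four:
$$s_k:=\tau^2+\frac PK\sum_{j\ne k}G_{kj}^2,\qquad s:=\max_ks_k,\qquad \bar\mu_4:=\max_k\Big(\frac SK\sum_{j\ne k}G_{kj}^4\Big)^{1/4}.$$
We call $s$ the *load*. As sensing atoms we take
$$\psi_k:=\varphi_k\big/\sqrt{s_k+1/2}.\tag{4}$$
In general these weights require knowledge of $P$ and $\tau$. For a tight frame, that is $\mathbf\Phi\mathbf\Phi^\star=(K/d)\mathbf I$, all the $s_k$ equal
$$s=\tau^2+P\,(1/d-1/K),\tag{5}$$
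so (4) is equivalent to the plain choice $\mathbf\Psi=\mathbf\Phi$.

**Theorem 3.1.** *Let $\mathbf\Phi$ be any dictionary, let the support be random, and let $1\le p<\infty$. For $0<\eta<1$ put $\ell=\log(2K/\eta)$ and*
$$\delta:=R^{-2}\min\Big\{\bar\mu_4^2\sqrt{2\ell}+\mu^2\ell,\ \ \mu^2\sqrt{S\ell/2}\Big\}.$$
*Use the sensing dictionary (4), and assume (2) and*
$$\gamma:=\frac12\Big(\frac{1-2\delta}{2s+1}-\nu\Big)>0 .$$
*Then*
$$\mathbb P(p\text{-thresholding fails})\le\eta+K\exp(-A_p(N)\gamma^2).$$
*In particular, for $E=0$ and $1\le p\le2$, the failure probability is at most $2\eta$ whenever*
$$S\le\frac{R^4}{8\mu^4\log(2K/\eta)}\qquad\text{and}\qquad N\ge16\pi(2s+1)^2\log(K/\eta).\tag{6}$$

The proof uses two standard inequalities for weighted sampling without replacement.

**Lemma 3.2.** *Let the support be random, $z\in\mathbb R^K$ and $t>0$. Put $X=\sum_m\alpha_m^2z_{j_m}-\frac PK\sum_jz_j$. With probability at least $1-2e^{-t}$,*
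$$|X|\le R^{-2}\big(\sqrt{2tS/K}\,\|z\|_2+t\|z\|_\infty\big).$$
*If $z\ge0$, the same holds with the right-hand side $R^{-2}\|z\|_\infty\sqrt{St/2}$.*

*Proof.* The entries of a randomly permuted vector are negatively associated [11]. Hence $\mathbb E\prod_mf_m(z_{j_m})\le\prod_m\mathbb Ef_m(z_{j_m})$ for positive functions that are all increasing or all decreasing. So the moment generating function of $X$ is at most that of a sum of independent centred terms with the same marginals.

These terms are bounded by $B=2R^{-2}\|z\|_\infty$, and their variances add up to at most $V=R^{-4}(S/K)\|z\|_2^2$. Bernstein's inequality [10], with deviation $\sqrt{2Vt}+Bt/3$, gives the first bound. If $z\ge0$, each term ranges over an interval of length at most $R^{-2}\|z\|_\infty$, and Hoeffding's inequality gives the second. ∎

*Proof of Theorem 3.1.* Write $\sigma_k=\sigma(\varphi_k)$. Let $v_k=\alpha_m^2$ if $k=j_m$, and $v_k=0$ if $k\notin\Lambda$. Then
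$$\sigma_k^2=v_k+\tau^2+\sum_{m:\,j_m\ne k}\alpha_m^2G_{kj_m}^2 .$$
For each $k$ apply Lemma 3.2 with $t=\ell$, $z_k=0$ and $z_j=G_{kj}^2$ for $j\ne k$. With probability at least $1-\eta$,
$$|\sigma_k^2-v_k-s_k|\le\delta\quad\text{for all }k.\tag{7}$$
Fix positions satisfying (7), and let $\Delta=(1-2\delta)/(2s+1)\in(0,1]$. For $i\in\Lambda$ and $l\notin\Lambda$,
$$\sigma(\psi_i)^2\ge\frac{s_i+1-\delta}{s_i+1/2}\ge1+\Delta,\qquad\sigma(\psi_l)^2\le\frac{s_l+\delta}{s_l+1/2}\le1-\Delta .$$
Take $a=\sqrt{1+\Delta}$ and $b=\sqrt{1-\Delta}$. Then $a+b\le2$ and $a-b=2\Delta/(a+b)\ge\Delta$, so Lemma 2.1 gives the first claim. Under (6) with $\nu=0$ we have $\delta\le1/4$ and $\gamma\ge1/(4(2s+1))$, which gives the second. ∎

Apart from the factor $8\ell$, the sparsity level in (6) is the square of the earlier level $R^2\mu^{-2}$. It is the larger of the two once $R^2\mu^{-2}>8\ell$. The gain arises because only the fluctuation of the interference has to be small. Its mean can be offset by more channels.

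It is worth comparing with (3) itself, and not only with its coherence estimate. Take a tight frame, $\mathbf\Psi=\mathbf\Phi$ and $s'=S(1/d-1/K)$. Applying (7) with unit amplitudes and $\tau=0$ shows that, with probability at least $1-\eta$, condition (3) forces $(1-R^2)s'<R^2+2\delta$. So for fixed $R<1$ and $\delta<1/2$, condition (3) stops at $S=O(d)$, while Theorem 3.1 does not. For $R=1$, the same estimate shows that (3) typically holds far beyond the range derived from it in [1].

## 4. EXACT NUMBER OF CHANNELS FOR TIGHT FRAMES

To replace the constant in (6) by the true one we need a large deviation rate. Fix $1\le p\le2$. For a standard Gaussian $g\in\mathbb R^N$ define
$$\xi_n:=\frac{|g(n)|^p}{\mathbb E|g(n)|^p},\qquad Z:=\frac2p\log\Big(\frac1N\sum_n\xi_n\Big),$$
$$H(\zeta):=\log\mathbb Ee^{\zeta\xi_1},\qquad J_p(u):=\sup_\zeta\big(\zeta e^{pu/2}-H(\zeta)\big).$$
The domain of $H$ is $\mathbb R$ for $p<2$ and $(-\infty,1/2)$ for $p=2$. On it $H''>0$, and $H'$ is an analytic bijection onto $(0,\infty)$. The supremum is therefore attained at a point $\zeta(u)$ that is analytic in $u$ and has the sign of $u$. It follows that $J_p$ is analytic, strictly decreasing for $u<0$ and strictly increasing for $u>0$. Near zero,
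$$J_p(u)=\frac{u^2}{4V_p}(1+O(u)),\qquad V_p:=\frac{2\operatorname{Var}\xi_1}{p^2}.\tag{8}$$
For example $J_2(u)=(e^u-1-u)/2$, $V_2=1$ and $V_1=\pi-2$.

For $s>0$ put $\lambda=\log(1+1/s)$ and define
$$N_p(s):=\min_{\substack{u_++u_-=\lambda\\u_\pm>0}}\ \max\Big\{\frac{\log(K-S)}{J_p(u_+)},\ \frac{\log S}{J_p(-u_-)}\Big\}.\tag{9}$$
By monotonicity the minimum is attained where the two fractions agree. From now on $u_\pm$ denote this split. If $s\to\infty$, then (8) gives
$$N_p(s)=(4+o(1))\,V_p\,s^2\big(\sqrt{\log S}+\sqrt{\log(K-S)}\big)^2.\tag{10}$$

**Theorem 4.1.** *Fix $1\le p\le2$ and $0<\varepsilon<1$. Consider a sequence of problems with tight frames $\mathbf\Phi$, random supports, $\mathbf\Psi=\mathbf\Phi$ and $E=0$. Assume that $S\to\infty$ and $K-S\to\infty$, that $R$ and the load (5) are bounded away from zero, and that*
$$\mu^2\,(S/d+\log^2K)\,\log K\to0.\tag{11}$$

*(i) If $N\ge(1+\varepsilon)N_p(s)$, then $p$-thresholding succeeds with probability tending to one.*

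*(ii) If $N\le(1-\varepsilon)N_p(s)$, and at least $S^{1-o(1)}$ amplitudes are at most $1+o(1)$, then it fails with probability tending to one.*

The extra condition in (ii) says that nearly weakest atoms are not too rare. It holds for equal amplitudes. We first collect the facts about $Z$ that we need.

**Lemma 4.2.** *Fix $1\le p\le2$, $u_0>0$ and $0<\varepsilon<1$. There are $c,C>0$ and $0<\kappa<1$ such that, for all $N$ and all $0<|u|\le u_0$,*
$$c\,e^{-NJ_p(u)-C\sqrt{NJ_p(u)}}\le\mathbb P(Z/u>1)\le e^{-NJ_p(u)},\tag{12}$$
$$|J_p((1\pm\kappa)u)-J_p(u)|\le\tfrac\varepsilon4J_p(u).\tag{13}$$

*Proof.* Let $\zeta=\zeta(u)$. Let $\mathsf Q$ be the product law obtained by weighting each $\xi_n$ with $e^{\zeta\xi_n-H(\zeta)}$. The variable $T=\zeta\sum_n(\xi_n-e^{pu/2})$ is centred under $\mathsf Q$, and
$$\mathbb P(Z/u>1)=e^{-NJ_p(u)}\,\mathbb E_{\mathsf Q}\big[e^{-T}1_{\{T>0\}}\big].$$
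This proves the upper bound.

The parameter $\zeta$ stays in a compact subset of the domain of $H$. Together with (8), this gives constants independent of $N$ and $u$ with
$$\mathbb E_{\mathsf Q}T^2=N\zeta^2H''(\zeta)\le C_1NJ_p(u),\qquad\mathbb E_{\mathsf Q}T^4\le C_2(\mathbb E_{\mathsf Q}T^2)^2 .$$
By the Hölder and Cauchy–Schwarz inequalities,
$$\mathbb E_{\mathsf Q}T^2/C_2\le(\mathbb E_{\mathsf Q}|T|)^2=4(\mathbb E_{\mathsf Q}T_+)^2\le4\,\mathsf Q(T>0)\,\mathbb E_{\mathsf Q}T^2 .$$
Thus $\mathsf Q(T>0)\ge1/(4C_2)$. For $C$ large, Chebyshev's inequality then gives $\mathsf Q\big(0<T\le C\sqrt{NJ_p(u)}\big)\ge1/(8C_2)$, and the lower bound follows.

Finally, $uJ_p'(u)/J_p(u)$ extends continuously to $u=0$, so it is bounded on $[-2u_0,2u_0]$. Integrating it with respect to $\log|u|$ gives (13) for small $\kappa$. ∎

*Proof of Theorem 4.1.* The sequence $\lambda$ is bounded, so we can apply Lemma 4.2 with $u_0=2\sup\lambda$.

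A tight frame has $\bar\mu_4^4\le\mu^2S/d$. Taking $\eta=1/K$ and using (11), we see that (7) holds with probability tending to one and with $\delta\to0$. Since $\lambda\ge1/(s+1)$ and $s$ is bounded away from zero, changing $s$ or $s+1$ by $o(1)$ changes its logarithm by $o(\lambda)$. Hence (7) implies, uniformly over $i\in\Lambda$ and $l\notin\Lambda$,
$$\log(\sigma_i^2/\sigma_l^2)\ge(1-o(1))\lambda .\tag{14}$$
Call an active atom *weak* if its amplitude is one of those singled out in (ii). For weak $i$ we also have
$$\log(\sigma_i^2/\sigma_l^2)\le(1+o(1))\lambda .\tag{15}$$
Given the positions, write $\varphi_k^\star Y=\sigma_kg_k^\star$, and let $Z_k$ be the variable $Z$ formed from $g_k$. The algorithm ranks the atoms by $\log\sigma_k^2+Z_k$.

(i) By (9) and (13),
$$NJ_p((1-\kappa)u_+)\ge(1+\tfrac\varepsilon2)\log(K-S),\qquad NJ_p(-(1-\kappa)u_-)\ge(1+\tfrac\varepsilon2)\log S .$$
Apply (12) and a union bound. Except with probability $(K-S)^{-\varepsilon/2}+S^{-\varepsilon/2}$, all bad atoms have $Z_l\le(1-\kappa)u_+$ and all good atoms have $Z_i\ge-(1-\kappa)u_-$. Then $Z_l-Z_i\le(1-\kappa)\lambda$, and (14) gives success.

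(ii) We first bound the correlations. For $k\ne l$, the conditional covariance of $\langle\varphi_k,y_n\rangle$ and $\langle\varphi_l,y_n\rangle$ is
$$\tau^2G_{kl}+\sum_m\alpha_m^2G_{kj_m}G_{j_ml}.$$
The terms with $j_m\in\{k,l\}$ contribute at most $2\mu R^{-2}$ in modulus. For the others, put $z_j=G_{kj}G_{jl}$ for $j\notin\{k,l\}$ and $z_k=z_l=0$. Tightness gives $\sum_jz_j=(K/d-2)G_{kl}$. Therefore
$$\tau^2G_{kl}+\frac PK\sum_jz_j=\Big(s-\frac PK\Big)G_{kl},\qquad\frac SK\|z\|_2^2\le\mu^2s,\qquad\|z\|_\infty\le\mu^2,$$
and $P/K\le R^{-2}$. Apply Lemma 3.2 with $t=3\log K$. With probability at least $1-1/K$, all these covariances are
$$O\big(\mu s+\mu\sqrt{s\log K}+\mu^2\log K\big).$$
Fix positions for which this and (7) hold. Eventually $\sigma_k\sigma_l\ge s/2$. Thus $\mathbb E\,g_kg_l^\star=\rho_{kl}\mathbf I_N$ with $|\rho_{kl}|\le\rho=O(\mu\sqrt{\log K})$, and $\rho\log K\to0$ by (11).

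By (9) and (13),
$$NJ_p((1+\kappa)u_+)\le(1-\tfrac\varepsilon2)\log(K-S),\qquad NJ_p(-(1+\kappa)u_-)\le(1-\tfrac\varepsilon2)\log S.\tag{16}$$
Consider two families of events: $\{Z_l>(1+\kappa)u_+\}$ for $l\notin\Lambda$, and $\{Z_i<-(1+\kappa)u_-\}$ for weak $i$. By (12), their probabilities are at least $(K-S)^{-1+\varepsilon/2-o(1)}$ and $S^{-1+\varepsilon/2-o(1)}$ respectively. So each family consists of some number $r$ of events with a common probability $q$, where $rq\to\infty$ and eventually $q\ge1/K$.

Gaussian hypercontractivity [12, Section 11.1] states that standard Gaussian vectors with jointly Gaussian law and cross-covariance $\rho_{kl}\mathbf I_N$ satisfy
$$\mathbb P(g_k\in B,\ g_l\in B)\le\mathbb P(g_k\in B)^{2/(1+|\rho_{kl}|)}$$
for every symmetric Borel set $B$. Two events of one family therefore occur together with probability at most $q^2K^{2\rho}$. The number $X$ of events of that family which occur satisfies
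$$\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac1{(rq)^{-1}+K^{2\rho}}\to1 .$$
With probability tending to one, there are thus a bad atom $l$ and a weak atom $i$ with $Z_l-Z_i>(1+\kappa)\lambda$. By (15), $l$ is ranked strictly above $i$. ∎

The theorem also identifies the best $p$ in $[1,2]$. Under the law $\mathcal N(0,e^u)$ the mean of $\xi_1$ is $e^{pu/2}$, and the relative entropy of this law with respect to $\mathcal N(0,1)$ is $J_2(u)$. Jensen's inequality gives $H(\zeta)\ge\zeta e^{pu/2}-J_2(u)$. Hence $J_p\le J_2$ and $N_p(s)\ge N_2(s)$. At high load, (10) shows that $p=1$ needs $\pi-2\approx1.14$ times as many channels as $p=2$.

## 5. A LIMIT FOR ALL DICTIONARIES AND ALL ALGORITHMS

We now ask how much a better dictionary or a more expensive algorithm could save. The answer involves the same function $N_2$, evaluated at the reduced load
$$s_*:=S/d+\tau^2-1 .$$

**Theorem 5.1.** *Fix $0<\varepsilon<1$. Consider a sequence of problems with arbitrary dictionaries, random supports, all amplitudes equal to one and $E=0$. Assume that $S\to\infty$, that $K-S\to\infty$, and that $s_*$ is bounded below by a positive constant. If*
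$$N\le(1-\varepsilon)N_2(s_*),$$
*then every estimator $\widehat\Lambda(Y)$, even one that knows $\mathbf\Phi$, $S$ and $\tau$, satisfies $\mathbb P(\widehat\Lambda=\Lambda)\to0$.*

Without incoherence the second moment method is unavailable. We replace it by a counting argument on a forest. The change to an intermediate law in Step 2 is a classical device from binary hypothesis testing, see [13].

*Proof.* We may assume that $\widehat\Lambda$ is deterministic and returns a set of size $S$. Let $\lambda$ and $u_\pm$ be the quantities in (9) for $p=2$ and load $s_*$. Choose $\kappa$ from Lemma 4.2 with $u_0=2\sup\lambda$, so that (16) holds with $p=2$.

For an index set $\Gamma$, let $\mathsf P_\Gamma$ be the law of $N$ independent centred Gaussian columns with covariance $\Sigma_\Gamma=\mathbf\Phi_\Gamma\mathbf\Phi_\Gamma^\star+\tau^2\mathbf I$. Put $M=\min(S,K-S)$.

*Step 1: every support contains many masked atoms.* For $k\in\Lambda$ let $h_k=\varphi_k^\star\Sigma_\Lambda^\dagger\varphi_k\ge0$. Then
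$$\sum_{k\in\Lambda}h_k=\operatorname{tr}(\Sigma_\Lambda^\dagger\mathbf\Phi_\Lambda\mathbf\Phi_\Lambda^\star)\le d\,\frac{S/d}{S/d+\tau^2}=S(1-e^{-\lambda}).$$
For $\tau=0$ the inequality holds because the trace is a rank. For $\tau>0$ it follows from the concavity of $x/(x+\tau^2)$, since the $d$ eigenvalues of $\mathbf\Phi_\Lambda\mathbf\Phi_\Lambda^\star$ add up to $S$.

Call $k\in\Lambda$ *masked* if $h_k\le h:=1-e^{-(1+\kappa)\lambda}$. As a function of $\lambda>0$, the ratio $(1-e^{-\lambda})/h$ is continuous, is smaller than one, and tends to $1/(1+\kappa)$ at zero. Since $\lambda$ is bounded, the ratio is at most $1-\beta$ for a constant $\beta>0$. By Markov's inequality, every $\Lambda$ contains at least $\beta S$ masked atoms.

*Step 2: an intermediate law.* Define $\theta\in(0,1)$ by
$$1-\theta h=e^{-(1+\kappa)u_-},\qquad\text{so that}\qquad\frac{1-\theta h}{1-h}=e^{(1+\kappa)u_+}.$$
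Note that $\theta$ depends on neither $\Lambda$ nor $k$. For masked $k\in\Lambda$, let $\mathsf Q_{\Lambda,k}$ be the law with column covariance $\Sigma_\Lambda-\theta\varphi_k\varphi_k^\star$.

Whitening on the range of $\Sigma_\Lambda$ turns $\Sigma_\Lambda-t\varphi_k\varphi_k^\star$ into $\mathbf I-th_kww^\star$, for a unit vector $w$. Thus $\mathsf P_\Lambda$, $\mathsf Q_{\Lambda,k}$ and $\mathsf P_{\Lambda\setminus k}$ are mutually absolutely continuous. They differ only in the variance of one coordinate of each column, which equals $1$, $1-\theta h_k$ and $1-h_k$ respectively.

Write $\mathsf Q=\mathsf Q_{\Lambda,k}$, and let $\mathsf P$ be either of the other two laws. Let $e^u$ be the ratio of this variance under $\mathsf Q$ to that under $\mathsf P$. Under $\mathsf Q$, the variable $\log(d\mathsf Q/d\mathsf P)$ is distributed as
$$\tfrac12(e^u-1)\chi_N^2-\tfrac12Nu .$$
Its mean is $NJ_2(u)$. Its variance is $N(e^u-1)^2/2$, which is $O(NJ_2(u))$ for bounded $u$.

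Since $h_k\le h$, we have $u\in[-(1+\kappa)u_-,0]$ for $\mathsf P=\mathsf P_\Lambda$. Since $(1-\theta x)/(1-x)$ increases with $x$, we have $u\in[0,(1+\kappa)u_+]$ for $\mathsf P=\mathsf P_{\Lambda\setminus k}$. By (16) and Chebyshev's inequality,
$$\frac{d\mathsf P_\Lambda}{d\mathsf Q}\ge S^{-1+\varepsilon/4},\qquad\frac{d\mathsf P_{\Lambda\setminus k}}{d\mathsf Q}\ge(K-S)^{-1+\varepsilon/4}\tag{17}$$
outside a set of $\mathsf Q$-probability at most $\eta_M=O(1/\log M)$. This holds uniformly in $\Lambda$ and in masked $k$.

*Step 3: a forest inequality.* Let $\omega=\sum_\Gamma\mathsf P_\Gamma$, where $\Gamma$ runs over the sets of size $S$ or $S-1$, and put
$$f_\Gamma:=\binom K{|\Gamma|}^{-1}\frac{d\mathsf P_\Gamma}{d\omega},\qquad\text{so that}\qquad\int\sum_\Gamma f_\Gamma\,d\omega=2 .$$
Let $g\in\mathbb R^N$ be an auxiliary standard Gaussian vector, independent of $Y$. For each $k$ define
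$$\Gamma_k(Y,g):=\widehat\Lambda\big(Y+\sqrt\theta\,\varphi_kg^\star\big).$$
Fix $(Y,g)$ and form a graph whose vertices are the sets $\Gamma$. For each $k$ with $k\in\Gamma_k$, join $\Gamma_k$ to $\Gamma_k\setminus k$.

This edge changes the membership of $k$ only, and no other edge changes it. Along a cycle, every index would change membership an even number of times. So the graph is a forest. Root each tree and assign to each edge its endpoint farther from the root. This assignment is injective, and hence
$$\sum_{k:\,k\in\Gamma_k}\min\big(f_{\Gamma_k}(Y),f_{\Gamma_k\setminus k}(Y)\big)\le\sum_\Gamma f_\Gamma(Y).$$
Averaging over $g$ and integrating over $Y$ gives
$$\sum_{|\Lambda|=S}\ \sum_{k\in\Lambda}\int\mathbb P_g(\Gamma_k=\Lambda)\,\min(f_\Lambda,f_{\Lambda\setminus k})\,d\omega\le2.\tag{18}$$

*Step 4: conclusion.* Let $q_\Lambda=\mathsf P_\Lambda(\widehat\Lambda=\Lambda)$, and let $k\in\Lambda$ be masked. If $Y$ has law $\mathsf Q_{\Lambda,k}$, then $Y+\sqrt\theta\,\varphi_kg^\star$ has law $\mathsf P_\Lambda$. So $\Gamma_k=\Lambda$ with probability $q_\Lambda$.

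Since $\binom KS/\binom K{S-1}=(K-S+1)/S$, wherever (17) holds we have
$$\min(f_\Lambda,f_{\Lambda\setminus k})\ge\binom KS^{-1}\frac{M^{\varepsilon/4}}S\,\frac{d\mathsf Q_{\Lambda,k}}{d\omega}.$$
The term of (18) indexed by $(\Lambda,k)$ is therefore at least $\binom KS^{-1}S^{-1}M^{\varepsilon/4}(q_\Lambda-\eta_M)_+$. Summing over the at least $\beta S$ masked atoms of each support, and then over all supports, we obtain
$$\mathbb P(\widehat\Lambda=\Lambda)\le\eta_M+\frac2{\beta M^{\varepsilon/4}}\to0 .\qquad∎$$

For a tight frame with equal amplitudes, $s-s_*=1-S/K$ lies between zero and one. If $s\to\infty$, then (10) gives $N_2(s_*)/N_2(s)\to1$, so Theorems 4.1 and 5.1 match.

**Corollary 5.2.** *Under the assumptions of Theorem 4.1, suppose that all amplitudes equal one and $s\to\infty$. Put*
$$N^\circ:=4s^2\big(\sqrt{\log S}+\sqrt{\log(K-S)}\big)^2 .$$
*If $N\ge(1+\varepsilon)N^\circ$, then 2-thresholding succeeds with probability tending to one. If $N\le(1-\varepsilon)N^\circ$, then every algorithm, on every $d\times K$ dictionary with the same $S$ and $\tau$, fails with probability tending to one.*

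The factor in brackets is familiar from exact support recovery in the Gaussian sequence model, see [14]. The corollary also answers, in its regime, the question raised in [1] of how to design the sensing dictionary: to first order, nothing improves on $\mathbf\Psi=\mathbf\Phi$.

## 6. EXAMPLES

First take the union of the Dirac and Hadamard bases, with $S=d$, equal amplitudes and no noise. Here $s=1/2$ and $K-S=S$. Solving (9) gives $e^{u_+}=\frac32\log3$, so the exact threshold is $N_2(s)\approx13.5\log d$. For comparison, Lemma 2.1 asks for about $44\log d$ channels. At $d=1024$ our asymptotic formula evaluates to about 93. This is consistent with the Dirac–Fourier simulations in [1], where supports of this size are recovered with 128 channels.

Our second example shows that the exponent of $\mu$ in (6) is the best possible. Let $d=2^m$ with $m\ge5$, and take the $K=d^3$ atoms
$$\varphi_{a,b,c}(x)=d^{-1/2}(-1)^{\operatorname{Tr}(ax+bx^3+cx^5)},\qquad x,a,b,c\in\mathbb F_d .$$
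For fixed $(b,c)$ they form an orthonormal basis, so the dictionary is a tight frame. Weil's bound [15, Theorem 5.38] states that $|\sum_x(-1)^{\operatorname{Tr}F(x)}|\le(n-1)\sqrt d$ for a polynomial $F$ of odd degree $n$. Hence $\mu\le4/\sqrt d$. Without noise, Corollary 5.2 applies to this dictionary throughout $d\ll S\ll d^2/\log d$.

**Proposition 6.1.** *For this dictionary, take equal amplitudes, $E=0$ and a random support of size $S=d^2\le256\mu^{-4}$. For every $N$, every estimator succeeds with probability at most $2d^{-d}$.*

*Proof.* The law of $Y$ depends on $\Lambda$ only through $\mathbf\Phi_\Lambda\mathbf\Phi_\Lambda^\star$. The diagonal of this matrix is fixed, and each other entry takes at most $S+1$ values. So there are at most $(d^2+1)^{d(d-1)/2}\le2d^{d^2-d}$ different laws. The success probabilities of supports sharing one law add up to at most one. There are $\binom KS\ge(K/S)^S=d^{d^2}$ supports, and the claim follows. ∎

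## 7. CONCLUSIONS

The worst case analysis of thresholding gives sparsity of order $\mu^{-1}$, and averaging over the coefficients gives $\mu^{-2}$. We have shown that averaging over the support as well gives $\mu^{-4}/\log K$ at fixed dynamic range, for every dictionary once the sensing atoms are rescaled. Under the assumptions of Theorem 4.1 the required number of channels is $N_p(s)$ to first order. If moreover the amplitudes are equal and the load is high, 2-thresholding is asymptotically optimal among all algorithms and dictionaries.

Three points remain open here. We have not decided whether the logarithm in the sparsity condition of (6) is necessary. The exact thresholds do not cover loads tending to zero. Finally, Theorem 5.1 is proved only for equal amplitudes, and at bounded load it leaves a gap between $N_2(s_*)$ and $N_2(s)$ that a more elaborate algorithm might exploit.

## REFERENCES

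1. K. Schnass, P. Vandergheynst, R. Gribonval, B. Mailhé, and H. Rauhut, "Average case analysis of multichannel sparse approximations using p-thresholding," in *Proc. SPIE*, 2007.
2. R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.* **14**, 2008.
3. Y. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. on Information Theory* **56**, 2010.
4. M. Golbabaee and P. Vandergheynst, "Average case analysis of sparse recovery with thresholding: New bounds based on average dictionary coherence," in *Proc. ICASSP*, 2008.
5. W. Bajwa, R. Calderbank, and S. Jafarpour, "Why Gabor frames? Two fundamental measures of coherence and their role in model selection," *J. Commun. Netw.* **12**, 2010.
6. P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. on Signal Processing* **63**, 2015.
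7. S. Khanna and C. Murthy, "On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning," arXiv:1703.04930.
8. A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," *IEEE Trans. on Information Theory* **67**, 2021.
9. L. Ramesh, C. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247.
10. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
11. K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.* **11**, 1983.
12. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
13. C. Shannon, R. Gallager, and E. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Information and Control* **10**, 1967.
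14. Z. Gao and S. Stoev, "Fundamental limits of exact support recovery in high dimensions," arXiv:1811.05124.
15. R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed., Cambridge University Press, 1997.
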